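# A Short Proof of the Efficiency Bound for Supply Function Equilibria with Common Multipliers in Networked Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppliers in a deregulated electricity market bid strategically, so the resulting dispatch can cost more than the optimal one. Xiao, Bandi and Wei bounded this price of anarchy (PoA) in terms of generator capacities, flow limits and admittances. This paper gives a short proof of their bound in their model: at least three suppliers, scalar bids, inelastic demand, linearized power flow, and nonnegative, strictly increasing, convex, differentiable costs. As in their proof, the suppliers have common multipliers for the shared constraints. A three-bus example shows that the bound is false for unrestricted generalized Nash equilibria. Our proof applies one tangent-line inequality to the first-order conditions, and needs neither modified costs nor relaxed optimization problems. Together with one family of examples, it gives the exact worst-case PoA over cost functions in each strictly feasible market. It also extends the tightness of the bound, for suitably chosen demands, limits and costs, from weakly cyclic networks to all connected networks.

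**Index Terms:** Electricity markets, supply function equilibrium, price of anarchy, variational inequality

## I. Introduction

The operator of a power system has to meet demand without overloading any transmission line. In a deregulated market it does so without knowing the generation costs. It sees only the suppliers' *supply functions*, which state how much each will produce at each price. Suppliers choose these functions for profit, so the dispatch at a *supply function equilibrium* (SFE) need not be the cheapest feasible one. The ratio of its cost to the minimum cost is the *price of anarchy* (PoA).

The main theorem of Xiao, Bandi and Wei [1, Theorem 1] bounds the PoA by an explicit function of the network data. They also show that the bound is tight on weakly cyclic networks [1, Theorem 2]. Our goal is to prove both results more simply, in the same model.

The argument rests on one observation. Let there be $N\ge3$ suppliers with increasing convex costs $c_n$ and total demand $D$, and put $K=(N-2)D$. Then the equilibrium supply profile $s$ and any feasible profile $y$ satisfy

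$$\sum_n (K+y_n)\,c_n(s_n)\;\le\;\sum_n (K+y_n)\,c_n(y_n). \tag{1}$$

The two sides carry the same weights. For nonnegative costs, the PoA is therefore at most the largest weight divided by the smallest. This leads to the following results.

- We obtain the bound of [1] on every connected network, with no auxiliary optimization problem. The whole derivation is in Appendices A and C.
- In each strictly feasible market, the largest feasible ratio of weights *equals* the supremum of the PoA over cost functions. Tightness in the sense of [1] follows for every connected network with at least three generators, whatever its admittances.

The meaning of equilibrium needs care. In [1], an SFE is defined as a generalized Nash equilibrium, but it is analyzed through optimality conditions in which all suppliers have the same line multipliers. Our bound covers every solution of those conditions, and it covers the supply profile whose cost is bounded in [1]. It cannot be extended to all generalized Nash equilibria, whose efficiency loss is unbounded (Example 1).

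Section II discusses earlier work, and Section III sets up the model. Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Related Works

Two lines of work are relevant. The first studies supply functions with a scalar parameter. Johari and Tsitsiklis [2] introduced the bids used here and proved the bound $1+1/(N-2)$ without a network. They showed that the equilibrium minimizes a sum of modified costs, and compared the modified costs with the true costs from both sides. Later work treated capacity limits [3], radial networks [4], nodal pricing [5] and general networks [1]. The marginal profit formula (5) goes back to [2]. Our examples borrow from [1] and [2] the idea of a cost that is almost flat up to a threshold and linear beyond it.

The second line describes equilibria by variational inequalities. Bounding the PoA by combining such an inequality with a pointwise estimate is a standard method for congestion games [6], [7], and we follow it. Equilibria with common multipliers originate with Rosen [8] and are usually called variational equilibria [9]. They are used for a network-constrained bidding game in [10]. Kulkarni [11] showed, for resource allocation games, that the other generalized Nash equilibria can be arbitrarily inefficient. Example 1 exhibits the same phenomenon in the present market.

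The closest work is [1]. Its proof matches the Karush–Kuhn–Tucker (KKT) multipliers of the game with those of a modified cost minimization problem, applies the two-sided comparison of [2], and bounds each supply through a chain of relaxed optimization problems. We replace these three steps by one test bid, one tangent line and one telescoping sum. We have not found inequality (1) or the exact worst-case formula in earlier work.

## III. System Model

The network is a connected graph $(\mathcal N,\mathcal E)$, and $\mathcal N(i)$ is the set of neighbors of bus $i$. Line $ij$ has admittance $B_{ij}>0$ and flow limit $f_{ij}$. Bus $i$ has inelastic demand $d_i$, and $D=\sum_i d_i>0$. Each bus of a set $\mathcal N_g\subseteq\mathcal N$ has one supplier. We write

$$N=|\mathcal N_g|\ge3,\qquad K=(N-2)D.$$

The index $n$ always ranges over $\mathcal N_g$.

A supply profile $s=(s_n)$ is *feasible* if it meets two requirements. The first consists of balance and the capacity limits:

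$$\sum_n s_n=D,\qquad \underline s_n\le s_n\le\bar s_n, \tag{2}$$

where $\underline s_n\ge0$. The second is the linearized power flow model. With $s_i=0$ at buses without a supplier, there must be voltage angles $\theta$ such that, at every bus and on every line,

$$s_i-d_i=\sum_{j\in\mathcal N(i)}B_{ij}(\theta_i-\theta_j),\qquad B_{ij}|\theta_i-\theta_j|\le f_{ij}. \tag{3}$$

The flows $B_{ij}(\theta_i-\theta_j)$ are affine functions of the balanced profile $s$, which gives the shift-factor form of (3) used in [1]. The feasible profiles thus form a compact convex set $\mathcal S\subseteq[0,D]^N$.

**Assumption 1.** Every cost function $c_n:[0,\infty)\to[0,\infty)$ is differentiable, convex and strictly increasing.

**Assumption 2.** For every $n$, the other suppliers' capacities satisfy $\sum_{m\ne n}\bar s_m>D$.

**Assumption 3.** Some feasible profile satisfies all the inequalities in (2) and (3) strictly.

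These are the assumptions of [1], where the sign conventions $c_n\ge0$ and $\underline s_n\ge0$ are used in the appendices. Our proofs do not need Assumption 2, but the markets we construct satisfy it.

### A. Benchmark: Social Optimum

The total cost of a profile is $C(s)=\sum_n c_n(s_n)$, which is positive on $\mathcal S$. We fix a minimizer $s^*$ of $C$ over $\mathcal S$.

### B. Supply Function Bidding

Supplier $n$ chooses a bid $w_n\ge0$, thereby offering $D-w_n/p$ units at price $p$. When $W=\sum_n w_n>0$, the market clears at

$$p=\frac{W}{(N-1)D},\qquad s_n=D-\frac{w_n}{p}=-K+(N-1)D\,\frac{W-w_n}{W}. \tag{4}$$

Let $\mathcal W$ be the set of bid profiles whose supply profile is feasible. By (4), its elements are exactly the vectors $q(D\mathbf 1-y)$ with $q>0$ and $y\in\mathcal S$. Such a vector yields the price $q$ and the supply profile $y$.

The profit of supplier $n$ is

$$u_n(w)=ps_n-c_n(s_n)=\frac{W}{N-1}-w_n-c_n(s_n).$$

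By (4), $s_n$ is convex in $w_n$, with derivative $-(K+s_n)/W$. Hence $u_n$ is concave in $w_n$. Since $Kp/W=(N-2)/(N-1)$, its derivative is

$$\frac{\partial u_n}{\partial w_n}=\frac{g_n(s_n)-Kp}{W},\qquad\text{where } g_n(x)=(K+x)\,c_n'(x). \tag{5}$$

**Definition 1.** A profile $w\in\mathcal W$ is a *generalized Nash equilibrium* if no supplier can increase its profit by a change of its own bid that keeps the profile in $\mathcal W$. It is an *SFE with common multipliers*, or *SFE* for short, if in addition there are $a,\mu\in\mathbb R^N$ such that

$$\frac{\partial u_n}{\partial w_n}(w)+a_n=\mu_n\quad\text{for all }n, \tag{6a}$$

$$a^T(v-w)\ge0\quad\text{for all }v\in\mathcal W, \tag{6b}$$

$$\mu_n>0\text{ only if }s_n=\underline s_n,\qquad \mu_n<0\text{ only if }s_n=\bar s_n. \tag{6c}$$

Every solution of the equilibrium conditions [1, (12)–(16)] satisfies (6). There, the flow limits are written as linear inequalities $Hw\ge0$, with a single multiplier vector $\lambda\ge0$ such that $\lambda^THw=0$. One takes $a=H^T\lambda$ and lets $\mu_n$ collect the two capacity terms of supplier $n$. The case $\mu=0$ of (6) is the variational equilibrium of [9].

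## IV. Efficiency Loss at SFE

Assumptions 1–3 are in force throughout this section.

### A. The Equilibrium Supply Profile

The upper bound uses only the following property of an equilibrium.

**Proposition 1.** *If $w\in\mathcal W$ satisfies (6), then its supply profile $s$ satisfies*

$$\sum_n g_n(s_n)\,(y_n-s_n)\ge0\qquad\text{for all }y\in\mathcal S. \tag{7}$$

*Proof:* See Appendix A.

The next proposition plays no role in proving the bound. It shows that the PoA is well defined and is the same quantity as in [1].

**Proposition 2.** *Inequality (7) has exactly one solution $s^{**}\in\mathcal S$. This solution is the supply profile of an SFE. It is also the minimizer over $\mathcal S$ of the modified cost $\sum_n\hat c_n$ of [1], where*

$$\hat c_n(x)=\Big(1+\frac xK\Big)c_n(x)-\frac1K\int_0^x c_n(t)\,dt.$$

*Proof:* See Appendix B.

### B. Analysis of Efficiency Loss

**Definition 2.** The price of anarchy is $\mathrm{PoA}=C(s^{**})/C(s^*)$.

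#### 1) Preliminaries on Effective Flow Limits

A line that lies on a cycle is constrained by the rest of that cycle as well as by its own limit.

**Definition 3.** For each supplier $n$ and neighbor $m\in\mathcal N(n)$, either put $\hat f_{nm}=f_{nm}$, or choose a path $P_{nm}$ from $n$ to $m$ that avoids the line $nm$ and put

$$\hat f_{nm}=\min\Big\{f_{nm},\;B_{nm}\sum_{jk\in P_{nm}}\frac{f_{jk}}{B_{jk}}\Big\}.$$

The numbers $\hat f_{nm}$ are called *effective flow limits*.

In [1], some neighbors of $n$ are paired, and each pair is assigned a cycle through its two lines to $n$. The effective flow limits defined there are the special case in which $P_{nm}$ is the assigned cycle without the line $nm$, and $\hat f_{nm}=f_{nm}$ for unpaired neighbors. Our results hold for every choice allowed by Definition 3.

#### 2) Analytical Upper Bound

For $y\in\mathcal S$, define

$$r(y)=\frac{K+\max_n y_n}{K+\min_n y_n}.$$

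**Theorem 1.** *At an SFE with common multipliers, $\mathrm{PoA}\le r(s^*)\le U$, where*

$$U=1+\max_{n\in\mathcal N_g}\frac{\min\Big\{\bar s_n,\;\;D-\sum_{m\in\mathcal N_g\setminus\{n\}}\underline s_m,\;\;d_n+\sum_{m\in\mathcal N(n)}\hat f_{nm}\Big\}}{(N-2)D}. \tag{8}$$

*Proof:* See Appendix C.

The inequality $\mathrm{PoA}\le U$ is [1, Theorem 1]. The intermediate bound adds that efficiency is lost only when the optimal dispatch is uneven.

The requirement of common multipliers cannot be dropped.

**Example 1.** Take the path $1$–$2$–$3$ with a supplier at each bus and demands $(0,3,0)$. Let $f_{12}=3$ and $f_{23}=1$, and let every capacity range be $[0,3]$. Then $D=K=3$ and $U=2$, and the profile $(1,\frac32,\frac12)$ is strictly feasible. Let $c_1(x)=Lx$ with $L>4$, and $c_2(x)=c_3(x)=x$.

The bids $w_n=8/3$ give $p=4/3$ and $s=(1,1,1)$. By (5), the marginal profits are $\big(\frac{L-1}{2},0,0\big)$. By concavity, suppliers 2 and 3 cannot gain at all, and supplier 1 can gain only by raising its bid. That would raise $p$ and push $s_3$ above $1$, overloading line $23$.

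Thus $w$ is a generalized Nash equilibrium. Its cost is $L+2$, while the optimal cost is $3$. The ratio exceeds $U$ and is unbounded in $L$. Proposition 1 and Theorem 1 of [1] must therefore be read with common multipliers, as they are in the proofs given there.

#### 3) Tightness

The first inequality of Theorem 1 leads to the exact worst case in every market. The tightness of $U$ is a consequence.

**Theorem 2.**

*(a) Fix a network, suppliers, demands and limits satisfying Assumption 3. The supremum of the PoA over all costs satisfying Assumption 1 equals $\max_{y\in\mathcal S}r(y)$.*

*(b) Fix a connected network, its admittances, and a set of $N\ge3$ suppliers. Let $\frac1{N-1}\le\rho<1$ and $\varepsilon>0$. There are demands, capacity limits, flow limits and costs satisfying Assumptions 1–3 for which*

- *the minimum in (8) is attained by its third term for every $n$;*
- *$U-\mathrm{PoA}\le\varepsilon$;*
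- *$U$ is within $\varepsilon$ of $1+\rho/(N-2)$.*

*Proof:* See Appendix D.

For weakly cyclic networks, meaning those whose cycles are pairwise edge-disjoint, the first two items of (b) give [1, Theorem 2]. In the instances built in [1], $U$ tends to the network-free value $1+1/(N-2)$. The third item shows that $U$ is also tight at values bounded away from it.

## V. Conclusion

For equilibria with common multipliers, the efficiency bound of [1] follows from the weighted comparison (1). The network enters only by limiting the weights. The worst case over costs is exactly the largest feasible ratio of two weights, so tightness requires no condition on the cycles of the network. Without common multipliers, a single congested line can make the efficiency loss unbounded.

## Appendix A: Proof of Proposition 1

Let $p$ be the price at $w$, and let $y\in\mathcal S$. The bid profile $v=p(D\mathbf 1-y)$ lies in $\mathcal W$, and $v-w=p(s-y)$. By (6c), $\mu_n(s_n-y_n)\le0$ for every $n$. Hence (5), (6a) and (6b) give

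$$\frac pW\sum_n\big(g_n(s_n)-Kp\big)(s_n-y_n)=\mu^T(v-w)-a^T(v-w)\le0.$$

The terms containing $Kp$ cancel because $\sum_n s_n=\sum_n y_n$. What remains is (7). ∎

## Appendix B: Proof of Proposition 2

### A. Uniqueness

We have $\hat c_n'=g_n/K$. This function is strictly increasing, because $c_n'$ is nondecreasing, nonnegative, and positive on $(0,\infty)$. So $\sum_n\hat c_n$ is strictly convex and has a unique minimizer on $\mathcal S$. Inequality (7) is the necessary and sufficient first-order condition for that minimizer.

### B. Existence

Let $s$ solve (7), and put $\gamma_n=g_n(s_n)$. The $\gamma_n$ are nonnegative and not all zero. Define $p$ by

$$\sum_n(Kp-\gamma_n)(D-s_n)=0. \tag{9}$$

A strictly feasible $y$ has all entries positive, and hence all entries below $D$. Therefore

$$Kp\,(N-1)D=\sum_n\gamma_n(D-s_n)>\sum_n\gamma_n(y_n-s_n)\ge0,$$

so $p>0$.

Take $w=p(D\mathbf 1-s)$, $\mu=0$ and $a_n=(Kp-\gamma_n)/W$. Then (6a) and (6c) hold. For any $v=q(D\mathbf 1-y)\in\mathcal W$, we get from (9) and (7) that

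$$a^T(v-w)=q\,a^T(s-y)=\frac qW\sum_n\gamma_n(y_n-s_n)\ge0,$$

which is (6b). If $v$ differs from $w$ only in the bid of supplier $n$, concavity gives $u_n(v)-u_n(w)\le-a^T(v-w)\le0$. Thus $w$ is an SFE. ∎

## Appendix C: Proof of Theorem 1

### A. Comparing the Costs

Let $s$ satisfy (7), and let $y\in\mathcal S$. For each $n$,

$$(K+y_n)\big(c_n(y_n)-c_n(s_n)\big)\;\ge\;(K+y_n)\,c_n'(s_n)(y_n-s_n)\;\ge\;g_n(s_n)(y_n-s_n).$$

The first inequality is convexity. The two sides of the second differ by $c_n'(s_n)(y_n-s_n)^2\ge0$. Summing over $n$ and using (7) proves (1). Since costs are nonnegative, (1) implies

$$\big(K+\min_n y_n\big)\,C(s)\le\big(K+\max_n y_n\big)\,C(y).$$

Taking $y=s^*$ gives $\mathrm{PoA}\le r(s^*)\le1+\max_n s_n^*/K$.

### B. Bounding the Supplies

By (2), $s_n^*$ is at most each of the first two terms of the minimum in (8). Let $\theta$ be the angles of $s^*$. Along any path $P$ from $n$ to $m$, the angle differences telescope, so (3) gives $\theta_n-\theta_m\le\sum_{jk\in P}f_{jk}/B_{jk}$. Applying this to the line $nm$ itself, and to $P_{nm}$ if one was chosen, gives $B_{nm}(\theta_n-\theta_m)\le\hat f_{nm}$. Therefore

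$$s_n^*=d_n+\sum_{m\in\mathcal N(n)}B_{nm}(\theta_n-\theta_m)\le d_n+\sum_{m\in\mathcal N(n)}\hat f_{nm}.$$

It follows that $1+\max_n s_n^*/K\le U$. ∎

## Appendix D: Proof of Theorem 2

### A. The Worst Case in a Fixed Market

Theorem 1 shows that the supremum is at most $\max_{\mathcal S}r$. The function $r$ is continuous, and strictly feasible profiles are dense in $\mathcal S$ by convexity and Assumption 3. It therefore suffices to show that the supremum is at least $r(s)$ for each strictly feasible $s$.

Choose distinct suppliers $i$ and $j$ with $s_i$ largest and $s_j$ smallest, and let $e_i,e_j$ be the corresponding unit vectors. For small $\tau>0$, the vector $z=s-\tau e_j$ has positive entries and $y=z+\tau e_i$ is feasible. For an integer $k\ge1$, define

$$c_n(x)=\frac1{K+s_n}\int_0^x\min\{1,(t/z_n)^k\}\,dt.$$

These costs satisfy Assumption 1, and $c_n$ has slope $1/(K+s_n)$ on $[z_n,\infty)$. Hence $g_n(s_n)=1$ for all $n$. At the bids $(D\mathbf 1-s)/K$, every marginal profit (5) vanishes. By concavity these bids form an SFE with $a=\mu=0$, so $s^{**}=s$.

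As $k\to\infty$, we have $C(z)=\frac1{k+1}\sum_n\frac{z_n}{K+s_n}\to0$. Consequently,

$$\mathrm{PoA}\ge\frac{C(s)}{C(y)}=\frac{C(z)+\tau/(K+s_j)}{C(z)+\tau/(K+s_i)}\;\longrightarrow\;\frac{K+s_i}{K+s_j}=r(s).$$

This proves (a).

### B. Tightness of the Analytical Bound

Let $0<\eta<\rho$ satisfy $\rho+|\mathcal N|\eta<1$. Place demand $\rho$ at one supplier, $\eta$ at a second, and $(1-\rho-\eta)/(N-2)$ at each remaining supplier. All other buses have zero demand. Give every line the flow limit $\eta$ and every supplier the capacity range $[0,1]$.

Then $D=1$, $K=N-2$, and Assumption 2 holds. Since $\rho\ge1/(N-1)$, we have $0<d_n\le\rho$ for every $n$. The profile $s_n=d_n$ creates no flows, so it is strictly feasible for any admittances.

The first two terms of the minimum in (8) equal $1$, while the third is at most $\rho+|\mathcal N|\eta<1$. This is the first item of (b). By part (a) and Theorem 1,

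$$\frac{K+\rho}{K+\eta}\;\le\;r(s)\;\le\;\sup_{\text{costs}}\mathrm{PoA}\;\le\;U\;\le\;\frac{K+\rho+|\mathcal N|\eta}{K}.$$

Both ends tend to $1+\rho/(N-2)$ as $\eta\to0$. Choosing $\eta$ small, and then costs whose PoA is close to the supremum, gives the other two items. ∎
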